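\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The $\beta$ARMA model for compositional time series has no stationary solution: collapse, lifetime and the range of valid inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$ARMA model is a standard model for time series of proportions, and conditions for its stationarity have been sought since its introduction. We show that, for all the usual link functions, it has no stationary solution as soon as past observations affect the conditional mean. Under the logit link, almost every path approaches the boundary of the unit interval at the speed of a tower of exponentials. When the model is invertible and its first-lag feedback is positive, neither the precision nor the intercept can be estimated consistently. We then explain why the model nevertheless works on data. For a stable autoregressive polynomial and large precision $\tau$, the process survives for a time $\exp\{\tau(V+o_p(1))\}$, where $V$ is given by a variational formula. With $m$ observations, maximum likelihood estimation and score-based sequential change-point detection have their standard limits when $(\log m)/\tau$ stays below $V$. When it stays above $V$, the probability of a false alarm tends to one.
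\end{abstract}

\section{Introduction}
\label{sec:intro}
Unemployment rates, reservoir levels and test positivity rates are compositional time series: each observation is a proportion. The $\beta$ARMA model of Rocha and Cribari-Neto \cite{rocha} describes such a series by a conditional Beta distribution whose mean follows an ARMA recursion on the scale of a link function. Standard errors, goodness-of-fit tests and change-point procedures for this model all presuppose some form of long-run stability. That stability has never been established. For this reason Liu and Andrews \cite{liu} truncate the lagged observations before developing their monitoring procedure. In this work we settle the question for the original model. The answer is negative for all orders and all nontrivial parameter values, so the model needs a different asymptotic theory, which we also provide.

Section \ref{sec:review} reviews what is known. In Section \ref{sec:model} we define the model and prove that it collapses to the boundary, first for the logit link (Theorem \ref{thm:collapse}) and then for general links (Theorem \ref{thm:links}). The first proof also covers the seasonal, long-memory and Dirichlet versions. We then show that the collapse can rule out consistent estimation by any method (Theorem \ref{thm:noest}). In Section \ref{sec:life} we find the exact exponential rate of the time to collapse (Theorem \ref{thm:life}). In Section \ref{sec:monitor} we prove that the maximum likelihood estimator is asymptotically normal on shorter time scales (Theorem \ref{thm:clt}), and that the same rate is a sharp threshold for the validity of sequential change-point detection (Theorem \ref{thm:monitor}). The longer proofs are collected in the Appendix.

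\section{Literature Review}
\label{sec:review}
The $\beta$ARMA model combines the generalized ARMA construction of \cite{benjamin} with the Beta regression of \cite{ferrari}. It has a seasonal version \cite{bayer}, a long-memory version called $\beta$ARFIMA \cite{pumi19}, and a multivariate version based on the Dirichlet distribution \cite{katz24}. Stationarity is described as an open problem in \cite[Section 2.3]{pumi21} for $\beta$ARMA and $\beta$ARFIMA, and in \cite[Section 2.5]{katz25} for the Dirichlet model. Consistency and asymptotic normality of the partial maximum likelihood estimator (PMLE) are obtained in \cite[Theorem 4.1]{pumi19}. That theorem assumes that a regressor vector containing the lagged errors stays in a compact set and has a limiting empirical distribution.

The available stationarity theorems concern modified models. In \cite{zheng} it is pointed out that the $\beta$ARMA errors are not martingale differences, and the link is altered so that they are. Lagged observations are truncated in \cite{woodard} and in the generalized Beta AR models of \cite{liu,liu25}. Contraction conditions are used in \cite{gorgi} for conditional means and in \cite{barreto} for conditional variances. None of these results decides whether the original model is stationary.

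The closest remark to our first result is in \cite{liu}, where it is observed informally that an observation near $0$ or $1$ can trap the conditional mean there. We prove that trapping has probability one and determine when it occurs. Almost sure degeneracy is known for some nonnegative models of exponential smoothing type \cite{grunwald}, where it comes from martingale convergence. Here it occurs however strong the mean reversion is.

Our positive results use three earlier ideas. The constant $V$ is a quasi-potential in the sense of Freidlin and Wentzell \cite{fw}; see \cite{kifer} for discrete time. We give a direct proof, because here the exit is to infinity and the covariates need not be Markov. Large precision is the small-dispersion limit of \cite{jorgensen}. The idea that inference for a metastable system may be valid only on a limited time scale appears, for Bayesian posteriors, in \cite{adams}.

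\section{The $\beta$ARMA Model}
\label{sec:model}
Let $\{\F_t\}$ be a filtration to which $\{X_t\}$ is adapted, and let the link $g:(0,1)\to\mathbb R$ be an increasing bijection. Write $Y_t=g(X_t)$, $\eta_t=g(\mu_t)$ and $r_t=Y_t-\eta_t$. The $\beta$ARMA$(p,q)$ model with precision $\tau>0$ is
\begin{align}
X_t\mid\F_{t-1}&\sim\text{Beta}(\tau\mu_t,\tau(1-\mu_t)),\label{eq:beta}\\
\eta_t&=\varphi_0+\bm W_t^\top\bm\beta+\sum_{i=1}^p\varphi_i(Y_{t-i}-\bm W_{t-i}^\top\bm\beta)+\sum_{j=1}^q\theta_jr_{t-j},\qquad t\ge1.\label{eq:arma}
\end{align}
The covariate $\bm W_t\in\mathbb R^l$ is $\F_{t-1}$-measurable, and the pre-sample values are arbitrary $\F_0$-measurable variables. Set $\varphi_i=0$ for $i>p$ and $\theta_j=0$ for $j>q$, and put
\[
\Phi(z)=1-\sum_{i\ge1}\varphi_iz^i,\qquad \Theta(z)=1+\sum_{j\ge1}\theta_jz^j,\qquad \bar p=\max(p,q).
\]
A polynomial is called stable if it has no zero in $|z|\le1$. We denote the backshift operator by $B$ and the digamma function by $\psi$. The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line.

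\begin{assumption}
\label{as:basic}
(a) $\varphi_i+\theta_i\ne0$ for some $i\ge1$. Let $d$ be the first such index and let $a=\varphi_d+\theta_d$.\\
(b) The covariates are bounded by a constant, or they are exogenous, meaning that the whole sequence $\{\bm W_t\}$ is $\F_0$-measurable.
\end{assumption}

If (a) fails, the observations cancel from (\ref{eq:arma}) and the model is a Beta regression. Part (b) allows bounded covariates to depend on past observations in any way, and places no restriction on exogenous ones.

\subsection{Properties of $\beta$ARMA with the logit link}
In this subsection $p$ and $q$ may be infinite, provided that the series in (\ref{eq:arma}) converge. This includes $\beta$ARFIMA. The collapse has a simple cause: given the past, $Y_t$ is spread over a range of order $e^{|\eta_t|}/\tau$, and no linear recursion can offset noise of that size.

\begin{lemma}
\label{lem:shift}
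Let $X\sim\text{Beta}(\tau\mu,\tau(1-\mu))$ and let $I$ be an interval of length $|I|<\infty$. Then
\[
P(\logit X\notin I)\ge\exp\{-\tau|I|\min(\mu,1-\mu)\}.
\]
In particular, $P(\logit X\in I)\le\tau|I|\min(\mu,1-\mu)\le\tau|I|e^{-|\logit\mu|}$.
\end{lemma}
\begin{proof}
By symmetry let $\mu\le1/2$. The density of $Z=\logit X$ is proportional to $e^{\tau\mu y}(1+e^y)^{-\tau}$, and the second factor is decreasing. Hence $P(Z\in I-k|I|)\ge e^{-k\tau\mu|I|}P(Z\in I)$ for $k=0,1,\dots$. These translates overlap only at endpoints. Summing over $k$ gives $P(Z\in I)\le1-e^{-\tau\mu|I|}$.
\end{proof}

For $1\le k\le d$, the predictor $\eta_{t+k}$ is the sum of $\sum_{i=1}^k\{(\varphi_i+\theta_i)Y_{t+k-i}-\theta_i\eta_{t+k-i}\}$, a linear function of $\bm W_{t+1},\dots,\bm W_{t+k}$, and an $\F_{t-1}$-measurable term. Induction on $k$ gives
\begin{equation}
\label{eq:decomp}
|\eta_{t+d}-aY_t-H_t|\le K,
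\end{equation}
where $H_t$ is $\F_{t-1}$-measurable and $K$ is a constant. For exogenous covariates $K=0$.

\begin{lemma}
\label{lem:ladder}
Let $g=\logit$, let Assumption \ref{as:basic} hold, and let $R_0,R_1,\ldots\ge0$ be constants. On the event $\{|\eta_t|\ge R_0\}$,
\[
P\big(|\eta_{t+kd}|\ge R_k\text{ for all }k\ge0\mid\F_{t-1}\big)\ge\exp\Big\{-\frac{2\tau}{|a|}\sum_{k\ge0}(R_{k+1}+K)e^{-R_k}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $s=t+kd$. By (\ref{eq:decomp}), $|\eta_{s+d}|\ge R_{k+1}$ whenever $Y_s$ avoids an $\F_{s-1}$-measurable interval of length $2(R_{k+1}+K)/|a|$. Apply Lemma \ref{lem:shift} on $\{|\eta_s|\ge R_k\}$ and condition successively.
\end{proof}

We use two standard facts \cite{shiryaev}. L\'evy's zero-one law states that $P(A\mid\F_t)\to\bm1_A$ a.s.\ for $A\in\F_\infty$. The conditional Borel--Cantelli lemma states that, for adapted $\zeta_t\ge0$, we have $\sum\zeta_t<\infty$ a.s.\ on $\{\sum\E(\zeta_t\mid\F_{t-1})<\infty\}$.

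\begin{theorem}
\label{thm:collapse}
Let $g=\logit$ and let Assumption \ref{as:basic} hold. Almost surely $|\eta_t|\to\infty$ and, for all large $t$,
\begin{equation}
\label{eq:tower}
|\eta_{t+d}|\ge e^{|\eta_t|/2},\qquad\sgn(\eta_t)\,Y_t\ge e^{|\eta_t|/2}.
\end{equation}
Thus $\min(X_t,1-X_t)\to0$ a.s., and the model has no strictly stationary solution.
\end{theorem}
\begin{proof}
For $1\le j\le d$ let $\Omega_j=\{\liminf_k|\eta_{j+kd}|/k\ge1\}$. Lemma \ref{lem:ladder} with $R_k=k$ gives $P(\Omega_j\mid\F_{t-1})\ge e^{-6\tau(1+K)/|a|}$ for every $t\equiv j$ modulo $d$. By L\'evy's law, $P(\Omega_j)=1$. Hence $\sum_te^{-|\eta_t|/2}<\infty$ a.s. Now consider the events
\[
|aY_t+H_t|<e^{|\eta_t|/2}+K,\qquad|Y_t|<e^{|\eta_t|/2},\qquad Y_t\eta_t<0.
\]
Given $\F_{t-1}$, each has probability at most $Ce^{-|\eta_t|/2}$. For the first two this follows from Lemma \ref{lem:shift}, and for the third from Markov's inequality for $X_t$ or $1-X_t$. So they occur finitely often, which proves (\ref{eq:tower}).
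\end{proof}

\begin{remark}
By (\ref{eq:tower}), $|Y_t|$ eventually exceeds a tower of exponentials of height $t/d-O(1)$. Also $|r_t|\to\infty$, so under the hypotheses of Theorem \ref{thm:collapse} the assumptions of \cite[Theorem 4.1]{pumi19} never hold. The proof uses the recursion only through (\ref{eq:decomp}). It therefore applies to the logit model of \cite{liu} with truncation constant zero, and shows that the truncation cannot be removed from the stationarity theorem there.
\end{remark}

The same argument covers compositions with more than two parts.

\begin{proposition}
\label{prop:dirichlet}
Let $\bm X_t\mid\F_{t-1}\sim\text{Dirichlet}(\tau\bm\mu_t)$ have $n$ parts, let $g(\bm x)=(\log(x_j/x_n))_{j<n}$, and let (\ref{eq:arma}) hold with matrix coefficients. Suppose that Assumption \ref{as:basic} holds and that the matrix $a$ is nonsingular. Then $\min_jX_{t,j}\to0$ a.s., so there is no strictly stationary solution.
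\end{proposition}
\begin{proof}
Given $\F_{t-1}$, represent $\bm X_t$ as a normalized vector of independent Gamma variables $\Gamma_j$ with shapes $\tau\mu_{t,j}$. Choose $j$ to minimize $\mu_{t,j}$, so that $\mu_{t,j}\le e^{-\|\bm\eta_t\|_\infty}$. The density of $\log\Gamma_j$ is $e^{\tau\mu_{t,j}y}$ times a decreasing function, which is all that Lemma \ref{lem:shift} used. Given the other Gamma variables, $\bm Y_t$ is affine in $\log\Gamma_j$, with a slope of maximum norm one. The event $\|a\bm Y_t+\bm H_t\|_\infty<R$ thus confines $\log\Gamma_j$ to an interval of length at most $2R\|a^{-1}\|_\infty$. So Lemma \ref{lem:ladder} holds with $\|a^{-1}\|_\infty$ in place of $1/|a|$. As above, $\sum_t\min_j\mu_{t,j}<\infty$ a.s., and therefore $\sum_t\min_jX_{t,j}<\infty$ a.s.
\end{proof}

\subsection{Properties of $\beta$ARMA with other links}
One might hope that a more slowly growing link would restore stability. None of the usual links does.

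\begin{assumption}
\label{as:link}
For both $\bar g(x)=-g(x)$ and $\bar g(x)=g(1-x)$, as $x\downarrow0$ we have $\bar g(x)=O(x^{-\kappa})$ for some $\kappa>0$, and $\bar g(e^{-1/\sqrt x})/\bar g(x)\to\infty$.
\end{assumption}

The logit, probit, log-log, complementary log-log and Cauchy links satisfy this assumption. For each of them, $\bar g(x)$ is of the order of $\log(1/x)$, $\sqrt{\log(1/x)}$, $\log\log(1/x)$ or $1/x$.

\begin{theorem}
\label{thm:links}
Let $p,q<\infty$, let the covariates be bounded, and let Assumptions \ref{as:basic} and \ref{as:link} hold. Then
\[
\max_{1\le i\le\bar p}\max(|Y_{t-i}|,|\eta_{t-i}|)\to\infty\quad\text{a.s.}
\]
The laws of $X_t$, $t\ge1$, are not tight in $(0,1)$, so the model has no strictly stationary solution.
\end{theorem}
The proof is given in Section \ref{app:links}. Some growth condition on the link is needed, as the next result shows.

\begin{proposition}
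\label{prop:slow}
For every $\delta\in(0,1/2)$ there is a smooth link, equal to the logit on $[\delta,1-\delta]$, under which every model of finite order with stable $\Phi$ and no covariates has a strictly stationary solution.
\end{proposition}
The link is constructed in Section \ref{app:slow}. It grows more slowly than every iterate of the logarithm.

\subsection{Parameter estimation at fixed precision}
Explosive autoregressions can often be estimated consistently, so nonstationarity alone does not rule out large-sample inference. Here, however, the collapse destroys information. Near $0$ the observations reveal only the first shape parameter $\tau\mu_t\approx\tau e^{\eta_t}$, in which the precision and the intercept are confounded.

\begin{theorem}
\label{thm:noest}
Let $g=\logit$, $p,q<\infty$ and $\varphi_1+\theta_1>0$, and let $\Theta$ be stable. Fix the pre-sample values and the law of the covariates, which are bounded and exogenous. For $u\in\mathbb R$, let $P_u$ be the law of $\{(X_t,\bm W_t)\}_{t\ge1}$ when $(\varphi_0,\tau)$ is replaced by $(\varphi_0+u\Theta(1),\tau e^{-u})$.\\
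(a) The event $\{X_t\to0\}$ has positive probability under every $P_u$, and the restrictions of the $P_u$ to this event are mutually absolutely continuous.\\
(b) For any sequence of estimators of $\tau$, or of $\varphi_0$, the set of pairs $(\varphi_0,\tau)$ at which it is weakly consistent has Lebesgue measure zero. This holds even if all other parameters are known.
\end{theorem}
See Section \ref{app:noest} for the proof. The theorem covers every $\beta$AR(1) model with a positive coefficient. It makes no claim when $\varphi_1+\theta_1\le0$.

\section{Lifetime analysis of the $\beta$ARMA model}
\label{sec:life}
Fitted $\beta$ARMA models often have large precision and produce paths that look stationary. In this section we determine how long that behavior lasts.

\begin{assumption}
\label{as:stable}
The link is the logit, $p,q<\infty$, $\Phi$ is stable and $\Phi\ne\Theta$. The covariates are exogenous, bounded, strictly stationary and ergodic. The process starts at rest: $Y_t-\bm W_t^\top\bm\beta=r_t=0$ for $t\le0$. Any intercept is included as a constant covariate, so $\varphi_0=0$.
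\end{assumption}

Put $\nu_t=\bm W_t^\top\bm\beta$ and $\Theta(z)/\Phi(z)=1+\sum_{k\ge1}\pi_kz^k$. The $\pi_k$ decay geometrically, $\pi_k=0$ for $1\le k<d$, $\pi_d=a$, and
\begin{equation}
\label{eq:ma}
\eta_t=\nu_t+\sum_{k=1}^{t-1}\pi_kr_{t-k}.
\end{equation}
Let $b(y)=\log(1+e^y)$. The conditional density of $r_t$ is proportional to $\exp\{-\tau J(\eta_t,r)\}$, where
\begin{equation}
\label{eq:J}
J(\eta,r)=b(\eta+r)-b(\eta)-b'(\eta)r=r^2\int_0^1(1-u)b''(\eta+ur)\,du.
\end{equation}
This is the Kullback--Leibler divergence between Bernoulli laws with log-odds $\eta$ and $\eta+r$.

A \emph{control} of length $n$ consists of real numbers $\bar r_1,\dots,\bar r_n$ and a point $(\bar\nu_1,\dots,\bar\nu_{n+1})$ in the support of $(\nu_1,\dots,\nu_{n+1})$. It determines $\bar\eta_1,\dots,\bar\eta_{n+1}$ through (\ref{eq:ma}), and its cost is $\sum_{t\le n}J(\bar\eta_t,\bar r_t)$. Taking the infimum over controls of all lengths, define
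\begin{equation}
\label{eq:V}
V_R=\inf\Big\{\sum_{t=1}^nJ(\bar\eta_t,\bar r_t):|\bar\eta_{n+1}|\ge R\Big\},\qquad V=\sup_{R>0}V_R.
\end{equation}
The constant $V$ does not depend on $\tau$.

\begin{proposition}
\label{prop:V}
Under Assumption \ref{as:stable}, $0<V<6/|a|$. For the $\beta$AR(1) model with $\nu_t\equiv\logit\mu_*$,
\[
V\sim2(1-\varphi_1)\log\frac1{\max(\mu_*,1-\mu_*)}\qquad\text{as }\varphi_1\uparrow1.
\]
\end{proposition}

\begin{lemma}
\label{lem:confine}
Under Assumption \ref{as:stable}, for every $v\in(0,V)$ there are constants $R$ and $L$ such that, for all $n\ge1$ and $\tau\ge1$,
\[
P\Big(\max_{t\le n}\max(|\eta_t|,|r_t|)>R\Big)\le n\tau^Le^{-(\tau-1)v}.
\]
\end{lemma}

These two results are proved in Sections \ref{app:V} and \ref{app:confine}. We define the lifetime as $T=\min\{t\ge1:|\eta_t|\ge2\log\tau\}$, which is finite by Theorem \ref{thm:collapse}.

\begin{theorem}
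\label{thm:life}
Under Assumption \ref{as:stable}, as $\tau\to\infty$ with the other parameters fixed,
\[
\frac{\log T}{\tau}\overset P\to V,\qquad P\big(|\eta_{T+kd}|\ge2\log\tau+k\text{ for all }k\ge0\big)\to1.
\]
\end{theorem}
The proof is given in Section \ref{app:life}. The second statement shows that the process does not recover after $T$. By Proposition \ref{prop:V}, the exponent $\tau V$ is about $2(1-\varphi_1)\tau\mu_*$ for a persistent series of small proportions. For such a series it can be small even when $\tau$ is in the hundreds.

\section{Estimation and sequential change-point detection at large precision}
\label{sec:monitor}
\subsection{Partial maximum likelihood estimation}
Write $\bm\xi=(\varphi_1,\dots,\varphi_p,\theta_1,\dots,\theta_q)$ and $\bm\vartheta=(\bm\beta,\bm\xi,\tau)$. The true value is $\bm\vartheta_0=(\bm\beta_0,\bm\xi_0,\tau_0)$, with polynomials $\Phi_0,\Theta_0$, and $V$ and $\nu_t$ refer to this value. The precision $\tau_0$ may depend on the sample size $m$, while $\bm\beta_0$, $\bm\xi_0$ and the law of the covariates are fixed.

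\begin{assumption}
\label{as:par}
The parameter space is $\Xi_1\times\Xi_2\times[\tau_*,\infty)$, where $\tau_*>0$ and the sets $\Xi_1,\Xi_2$ are compact with $\bm\beta_0,\bm\xi_0$ in their interiors. Both $\Phi$ and $\Theta$ are stable throughout $\Xi_2$. The polynomials $\Phi_0,\Theta_0$ are coprime with degrees $p,q$, and $\E\bm W_1\bm W_1^\top$ is positive definite.
\end{assumption}

Let $\ell_t(\bm\vartheta)$ be the conditional log-density of $X_t$, with (\ref{eq:arma}) started at rest, and let the PMLE $\hat{\bm\vartheta}$ maximize $\sum_{t\le m}\ell_t$. Put $D(\tau)=\diag(\tau^{-1/2}I_l,I_{p+q},\tau)$. Let $\{Z_t\}_{t\in\mathbb Z}$ be i.i.d.\ standard normal and independent of the two-sided covariate sequence. With $v_t=b''(\nu_t)$ and $\varepsilon_t^0=Z_t/\sqrt{v_t}$, define the column vector $\bm Q_t$ and the matrix $\bm\Sigma$ by
\[
\bm Q_t=\Big(\frac{\Phi_0(B)}{\Theta_0(B)}\bm W_t,\ \big(\Phi_0(B)^{-1}\varepsilon^0_{t-i}\big)_{i=1}^p,\ \big(\Theta_0(B)^{-1}\varepsilon^0_{t-j}\big)_{j=1}^q\Big),\qquad
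\bm\Sigma=\diag\big(\E v_1\bm Q_1\bm Q_1^\top,\tfrac12\big).
\]

\begin{theorem}
\label{thm:clt}
Let Assumptions \ref{as:stable} and \ref{as:par} hold, and let $m\to\infty$ with $\limsup(\log m)/\tau_0<V$. Then $\bm\Sigma$ is positive definite, the PMLE exists with probability tending to one, and
\[
\sqrt m\,D(\tau_0)^{-1}(\hat{\bm\vartheta}-\bm\vartheta_0)\overset{\mathcal D}\to\mathcal N(\bm0,\bm\Sigma^{-1}),\qquad
-\frac1m\sum_{t=1}^mD(\hat\tau)\nabla^2\ell_t(\hat{\bm\vartheta})D(\hat\tau)\overset P\to\bm\Sigma.
\]
\end{theorem}
The proof is given in Section \ref{app:clt}. The usual standard errors, computed from the observed information, are therefore asymptotically correct once the precision grows like a large enough multiple of $\log m$.

\subsection{Monitoring procedure}
We use the closed-end score procedure of \cite{kirch,liu}, with the weights of \cite{horvath}. Fix $N>0$, $\gamma\in[0,1/2)$ and a positive definite matrix $\bm A$, and let $\rho(x)=x^{-\gamma}(1+x)^{\gamma-1}$. After estimation from the first $m$ observations, compute
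\[
S_{m,k}=D(\hat\tau)\sum_{t=m+1}^{m+k}\nabla\ell_t(\hat{\bm\vartheta}),\qquad
\Delta_{m,k}=\frac1m\rho^2(k/m)\,S_{m,k}^\top\bm AS_{m,k},\qquad1\le k\le Nm.
\]
An alarm is raised when $\Delta_{m,k}$ first exceeds a fixed threshold. The null hypothesis $H_0$ is that the parameter never changes.

\subsection{Asymptotic results under the null hypothesis}
\begin{theorem}
\label{thm:monitor}
Let Assumptions \ref{as:stable} and \ref{as:par} and $H_0$ hold, and let $m\to\infty$.\\
(a) If $\limsup(\log m)/\tau_0<V$, then
\[
\max_{1\le k\le Nm}\Delta_{m,k}\overset{\mathcal D}\to\sup_{0<x\le N}\rho^2(x)\big(\mathcal B_1(x)-x\mathcal B_2(1)\big)^\top\bm A\big(\mathcal B_1(x)-x\mathcal B_2(1)\big),
\]
where $\mathcal B_1,\mathcal B_2$ are independent Wiener processes with covariance matrix $\bm\Sigma$.\\
(b) Suppose that $\tau_0$ is fixed, or that $\tau_0\to\infty$ with $\liminf(\log m)/\tau_0>V$. Then
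\[
\max_{1\le k\le d+1}\Delta_{m,k}\overset P\to\infty.
\]
This holds for every $\F_m$-measurable estimator $\hat{\bm\vartheta}$ with values in the parameter space.
\end{theorem}
See Section \ref{app:monitor} for the proof. The limit in (a) has the same form as the one found in \cite{liu} for the truncated first-order model. Below the threshold, that procedure thus extends to all orders, with moving average terms and without truncation. Above the threshold, it raises a false alarm within $d+1$ observations with probability tending to one. We do not treat the critical case $(\log m)/\tau_0\to V$.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:links}}
\label{app:links}
If $X$ has mean $\mu$ and precision $\tau$, Lemma \ref{lem:shift} and Markov's inequality give
\[
P(X>e^{-1/\sqrt\mu})\le P(-\mu^{-1/2}\le\logit X\le0)+P(X>1/2)\le\tau\sqrt\mu+2\mu.
\]
The same bound holds for $1-X$ and $1-\mu$. By Assumption \ref{as:link}, for each fixed $A>0$,
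\begin{equation}
\label{eq:amplify}
P(Y_t/\eta_t<A\mid\F_{t-1})\le C|\eta_t|^{-1/(2\kappa)}
\end{equation}
whenever $|\eta_t|$ exceeds a constant depending on $A$.

Let $M_t$ be the larger of $1$ and the maximum in the theorem. Since the covariates are bounded, the induction leading to (\ref{eq:decomp}) gives a constant $C_0$ with $|\eta_t|\le C_0M_t$ and $|\eta_{t+d}-aY_t|\le C_0M_t$. Put $\Lambda=\max(2,C_0,2C_0/|a|)$, and call $t$ \emph{dominant} if $|Y_t|\ge\Lambda M_t$. If $t$ is dominant, then $M_{t+1}=|Y_t|$ and $\eta_{t+d}/(aY_t)\ge1/2$. Otherwise $M_{t+1}\le\Lambda M_t$.

Call a dominant time $t$ \emph{successful} if $Y_{t+d}/\eta_{t+d}\ge2\Lambda^d/|a|$. In that case $|Y_{t+d}|\ge\Lambda^d|Y_t|$. If none of $t+1,\dots,t+d-1$ is dominant, then $M_{t+d}\le\Lambda^{d-1}|Y_t|$, so $t+d$ is dominant. Thus the next dominant time $t'$ after a successful time $t$ satisfies $t'\le t+d$. Since $d\le\bar p$, it also satisfies $|Y_{t'}|\ge\Lambda M_{t'}\ge2|Y_t|$.

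Suppose that $t$ is dominant and $|Y_t|\ge y$. The successive dominant times $t=t_0<t_1<\cdots$ are stopping times. If $t_k$ is the first unsuccessful one, then $|Y_{t_k}|\ge2^ky$. By (\ref{eq:amplify}), the probability given $\F_t$ that some $t_k$ is unsuccessful is at most $C\sum_k(2^ky)^{-1/(2\kappa)}$. Fix $y$ so large that this bound applies and is at most $1/2$. If all the $t_k$ are successful, then $M_s\to\infty$ as $s\to\infty$.

Let $M$ be a positive integer. On $\{M_t\le M\}$, the mean $\mu_t$ lies in a fixed compact subset of $(0,1)$. So the event $Y_t\le-\max(y,\Lambda M)$ has conditional probability at least some $c_M>0$, and
\[
P(M_s\to\infty\mid\F_{t-1})\ge c_M/2\quad\text{on }\{M_t\le M\}.
\]
By L\'evy's law, $M_s\to\infty$ a.s.\ on the event that $M_t\le M$ infinitely often. That event is therefore null for every $M$, which proves the first claim.

Markov's inequality gives $P(\mu_t\le\epsilon)\le2P(X_t\le2\epsilon)$, and similarly near $1$. Tightness of $\{X_t\}$ in $(0,1)$ would thus imply tightness of $\{M_t\}$, a contradiction.

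\subsection{Proof of Proposition \ref{prop:slow}}
\label{app:slow}
Let $y_0=1+\logit(1-\delta)$ and $y_{k+1}=e^{y_k}$. Let $h$ be the odd function that equals the identity on $[0,y_0]$ and interpolates the values $h(y_k)=y_0+k$ linearly. It is strictly increasing, unbounded, $1$-Lipschitz and concave on $[0,\infty)$, and $h(e^y)\le h(y)+C$ for $y\ge0$. Let $\tilde h$ be its convolution with a smooth symmetric density supported in $[-1,1]$, and put $g=\tilde h\circ\logit$. Then $g=\logit$ on $[\delta,1-\delta]$ and $|\tilde h-h|\le1$.

Let $X$ have mean $\mu\le1/2$ and precision $\tau$, and write $Z=\logit X$ and $z=\logit\mu$. We have
\begin{equation}
\label{eq:logmom}
\E|\log X|=\psi(\tau)-\psi(\tau\mu)\le C/\mu,\qquad\E|\log(1-X)|=\psi(\tau)-\psi(\tau(1-\mu))\le C\mu.
\end{equation}
First, $(h(Z)-h(z))^+\le(Z-z)^+\le X/\mu+|\log(1-X)|$, and this has bounded expectation. Second, $(h(z)-h(Z))^+\le h(|Z|+|z|)-h(|z|)$. By Jensen's inequality and (\ref{eq:logmom}), the expectation of the right side is at most $h(Ce^{|z|})-h(|z|)$, which is bounded. By symmetry, $\E(|r_t|\mid\F_{t-1})\le C$ for every value of $\mu_t$.

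Since $\Phi(B)Y_t=\varphi_0+\Theta(B)r_t$ and $\Phi$ is stable, the Markov chain $(Y_{t-i},r_{t-i})_{0\le i\le\bar p}$ is bounded in $L^1$ from any fixed starting point. It is weak Feller, so the Krylov--Bogoliubov theorem gives an invariant probability measure.

\subsection{Proof of Theorem \ref{thm:noest}}
\label{app:noest}
Let $\Omega_0=\{X_t\to0\}$. Here $d=1$ and $a>0$. In Section \ref{app:links}, a successful time is then followed immediately by a dominant time at which $Y$ has the same sign. The construction there, which starts from a large negative $Y_t$, shows that $P_u(\Omega_0)>0$.

Use primes for quantities computed from the same observations with the parameters of $P_u$. Then $\Theta(B)(\eta_t'-\eta_t)=u\Theta(1)$, so $\eta'_t-\eta_t=u+O(\varrho^t)$. By Theorem \ref{thm:collapse}, $\sum_t\mu_t<\infty$ holds $P_0$-a.s.\ on $\Omega_0$. Write $\alpha_t=\tau\mu_t$ and $\bar\alpha_t=\tau(1-\mu_t)$, and let $\mathrm B$ be the Beta function. On $\Omega_0$,
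\[
\frac{\alpha'_t}{\alpha_t}=1+O(\varrho^t+\mu_t),\qquad
\alpha_t\mathrm B(\alpha_t,\bar\alpha_t)=\frac{\Gamma(1+\alpha_t)\Gamma(\tau-\alpha_t)}{\Gamma(\tau)}=1+O(\mu_t),
\]
and the second estimate also holds with primes. The conditional log-likelihood ratio at time $t$ is
\[
\zeta_t=\log\frac{\mathrm B(\alpha_t,\bar\alpha_t)}{\mathrm B(\alpha'_t,\bar\alpha'_t)}+(\alpha'_t-\alpha_t)\log X_t+(\bar\alpha'_t-\bar\alpha_t)\log(1-X_t).
\]
By (\ref{eq:logmom}), $\E_0(|\zeta_t|\mid\F_{t-1})=O(\varrho^t+\mu_t)$ on $\Omega_0$. The conditional Borel--Cantelli lemma gives $\sum|\zeta_t|<\infty$ there. Hence the $P_0$-a.s.\ limit $L_\infty$ of the likelihood ratio martingale $\exp(\sum_{t\le n}\zeta_t)$ is positive on $\Omega_0$.

This limit is the density of the absolutely continuous part of $P_u$ with respect to $P_0$ \cite[Chapter VII, \S6]{shiryaev}, so $P_u(A)\ge\E_0(L_\infty\bm1_A)$ for every event $A$. Thus $P_0\ll P_u$ on $\Omega_0$. The base point $(\varphi_0,\tau)$ was arbitrary, and (a) follows.

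Suppose that an estimator is consistent under $P_u$ and $P_{u'}$ with $u\ne u'$. Since $\Theta(1)\ne0$, the two true values differ. Along a common subsequence the estimator converges to one of them $P_u$-a.s.\ and to the other $P_{u'}$-a.s., which contradicts (a). So the set in (b) meets each curve $\log\tau+\varphi_0/\Theta(1)=\text{constant}$ at most once. The set is Borel, because the finite-sample error probabilities are Borel functions of the parameter. Fubini's theorem gives (b).

\subsection{Proof of Proposition \ref{prop:V}}
\label{app:V}
Let $\nu^*$ be a bound for $|\nu_t|$ and let $\Pi=\sum_{k\ge1}|\pi_k|$. From (\ref{eq:J}), the bound $|(\log b'')'|\le1$ and convexity in $r$,
\begin{equation}
\label{eq:Jprop}
J(\eta+h,r)\le e^{|h|}J(\eta,r),\qquad
e^{-|r|}\le\frac{2J(\eta,r)}{b''(\eta)r^2}\le e^{|r|},\qquad
\inf_{|\eta|\le R}J(\eta,r)\ge c_R\min(r^2,|r|),
\end{equation}
with $c_R>0$. A control that reaches a level above $\nu^*+\Pi$ has a first time at which $|\bar r_t|>1$. At that time $|\bar\eta_t|\le\nu^*+\Pi$. Hence $V>0$.

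If $r\eta\ge0$, then $J(\eta,r)\le|r|e^{-|\eta|}$. Suppose that $|\bar\eta_t|\ge k$ at time $t=1+kd$. Take $\bar r_t$ to be either $0$, or of size $2(k+1)/|a|$ with $\bar r_t\bar\eta_t\ge0$. The two resulting values of $\bar\eta_{t+d}$ differ by $2(k+1)$, so one has size at least $k+1$. Set $\bar r_t=0$ at all other times. This gives $V\le2|a|^{-1}\sum_{k\ge0}(k+1)e^{-k}<6/|a|$.

For the $\beta$AR(1) model put $\epsilon=1-\varphi_1$, $\nu=\logit\mu_*$ and $x_t=\bar\eta_t-\nu$. Then $x_1=0$ and $x_{t+1}=\varphi_1(x_t+\bar r_t)$. Let $F(x)=\int_0^xub''(\nu+u)\,du$. Integration by parts gives $F(\infty)=-\log\mu_*$ and $F(-\infty)=-\log(1-\mu_*)$.

Take $\bar r_1=\pm\epsilon$ and $\bar r_t=(\varphi_1^{-2}-1)x_t$ for $t\ge2$, so that $x_{t+1}=x_t/\varphi_1\to\pm\infty$. By (\ref{eq:Jprop}) and dominated convergence for the Riemann sum, the total cost is at most
\[
O(\epsilon^2)+(2+o(1))\epsilon\sum_{t\ge2}x_tb''(\nu+x_t)e^{3\epsilon|x_t|}(x_{t+1}-x_t)=(2+o(1))\epsilon F(\pm\infty).
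\]

Conversely, fix $R>|\nu|$ and consider a control of cost $O(\epsilon)$, stopped when $|\bar\eta_t|$ first reaches $R$. By (\ref{eq:Jprop}), $\bar r_t=O(\sqrt\epsilon)$ uniformly in $t$. Before stopping, $w_t=b''(\nu+x_t)$ is bounded below. Since $F''$ is bounded, Taylor's formula gives
\begin{align*}
2\epsilon\{F(x_{t+1})-F(x_t)\}&\le w_t\{2\epsilon|x_t\bar r_t|-2(1-C\epsilon)\epsilon^2x_t^2+C\epsilon\bar r_t^2\}\\
&\le(1+O(\epsilon))w_t\bar r_t^2/2\le(1+O(\sqrt\epsilon))J(\bar\eta_t,\bar r_t).
\end{align*}
Summing yields $V\ge V_R\ge(2-o(1))\epsilon\min\{F(R-\nu),F(-R-\nu)\}$. Let $\epsilon\to0$ and then $R\to\infty$.

\subsection{Proof of Lemma \ref{lem:confine}}
\label{app:confine}
Write $J_t=J(\eta_t,r_t)$, with $J_t=0$ for $t\le0$. For $\tau\ge1$, convexity gives $\tau J(\eta,r/\tau)\le J(\eta,r)$. Hence
\begin{equation}
\label{eq:mgf}
\E(e^{(\tau-1)J_t}\mid\F_{t-1})=\frac{\int e^{-J(\eta_t,r)}dr}{\int e^{-\tau J(\eta_t,r)}dr}\le\tau.
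\end{equation}
By Markov's inequality and a union bound, outside an event of probability at most $n\tau^Le^{-(\tau-1)v}$ we have
\begin{equation}
\label{eq:window}
\sum_{t-L<s\le t}J_s\le v\quad\text{for all }t\le n.
\end{equation}
We show that (\ref{eq:window}) confines the path if $L$ is large enough.

Choose $h\in(0,1)$ and $R>\nu^*+2$ with $e^hv<V_{R-1}$. Choose $M$ such that $J(\eta,r)>v$ whenever $|\eta|\le R$ and $|r|>M$. Then choose $\epsilon\in(0,1)$ and an integer $n_1\ge1$ with $\epsilon\Pi+M\sum_{k>n_1}|\pi_k|\le h$. Finally let $L=n_1n_2$, where $n_2$ is an integer with $n_2c_R\epsilon^2>v$.

Assume (\ref{eq:window}), and suppose that $t+1\le n$ is the first time at which $|\eta_{t+1}|>R$. Then $|r_s|\le M$ for $s\le t$. Divide $(t-L,t]$ into $n_2$ blocks of length $n_1$. By (\ref{eq:Jprop}), in one of them $|r_s|\le\epsilon$ throughout. Let $t_0$ be its last index, replaced by $0$ if it is negative. For every $s>t_0$, the errors $r_i$ with $i\le t_0$ contribute at most $h$ in absolute value to $\eta_s$ in (\ref{eq:ma}).

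By stationarity of $\{\nu_t\}$, the vectors $(r_{t_0+1},\dots,r_t)$ and $(\nu_{t_0+1},\dots,\nu_{t+1})$ almost surely form a control. Its path satisfies $|\bar\eta_i-\eta_{t_0+i}|\le h$, so it ends at a level of at least $R-1$. By (\ref{eq:Jprop}) and (\ref{eq:window}), its cost is at most $e^hv<V_{R-1}$. This contradicts (\ref{eq:V}). Thus $|\eta_t|\le R$ and $|r_t|\le M$ for all $t\le n$, and the lemma holds with $\max(R,M)$ in place of $R$.

\subsection{Proof of Theorem \ref{thm:life}}
\label{app:life}
Lemma \ref{lem:confine} gives $P(T\le e^{\tau(V-\delta)})\to0$ for every $\delta>0$. Since $\{T=t\}\in\F_{t-1}$, Lemma \ref{lem:ladder} applies at time $T$. With $R_k=2\log\tau+k$, it bounds the probability in the theorem from below by $\exp\{-O(\tau^{-1}\log\tau)\}$. It remains to bound $T$ from above.

Fix $\delta>0$ and choose $R$ with $2|a|^{-1}\sum_{k\ge0}(R+k+1)e^{-R-k}\le\delta$. Choose a control of length $n\ge1$ with $|\bar\eta_{n+1}|\ge R+1$ and cost at most $V+\delta$. Choose $\epsilon>0$ such that $(2+\Pi)\epsilon<1$ and, for each $i\le n$,
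\begin{equation}
\label{eq:near}
J(\eta,r)\le J(\bar\eta_i,\bar r_i)+\delta/n\quad\text{if }|\eta-\bar\eta_i|\le(2+\Pi)\epsilon\text{ and }|r-\bar r_i|\le\epsilon.
\end{equation}
For an integer $n_1\ge\bar p$ to be chosen, let $E_t\in\F_0$ be the event that $|\nu_{t+n_1+i}-\bar\nu_i|<\epsilon$ for $1\le i\le n+1$. It has positive probability by the definition of the support. Fix $t\ge0$ and let $\sigma=\min\{s>t:|\eta_s|\ge R\}$. We claim that, for large $\tau$ and uniformly in $t$,
\begin{equation}
\label{eq:attempt}
P(\sigma\le t+n_1+n+1\mid\F_t)\ge ce^{-\tau(V+2\delta)}\quad\text{on }E_t.
\end{equation}

Assign the target $0$ to each of $r_{t+1},\dots,r_{t+n_1}$, and the target $\bar r_i$ to $r_{t+n_1+i}$. A target is met if the error is within $\epsilon$ of it. The contribution $u_s=\sum_{j\le t}\pi_{s-j}r_j$ of the earlier errors to $\eta_s$ satisfies $\Phi(B)u_s=0$ for $s>t+\bar p$. Therefore
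\[
|u_s|\le C\varrho^{s-t}\max_{t<j\le t+\bar p}|u_j|,\qquad s>t.
\]
If $\sigma>t+n_1$ and the first $n_1$ targets are met, this maximum is at most $R+\nu^*+\Pi$. We can thus fix $n_1$, independently of the past, so that in this case $|u_s|\le\epsilon$ for all $s>t+n_1$. It follows that on $E_t$, if $\sigma\ge t+n_1+i$ and all earlier targets are met, then
\[
|\eta_{t+n_1+i}-\bar\eta_i|\le(2+\Pi)\epsilon.
\]
Taking $i=n+1$, we see that meeting every target before time $\sigma$ forces $\sigma\le t+n_1+n+1$.

Before $\sigma$, each of the first $n_1$ targets is met with conditional probability at least $1/2$ for large $\tau$, by (\ref{eq:Jprop}) and (\ref{eq:mgf}). Moreover, $\int e^{-\tau J(\eta,r)}dr\le C$ for $|\eta|\le R$ and $\tau\ge1$. So by (\ref{eq:near}), once the earlier targets are met, the target $\bar r_i$ is met with conditional probability at least $c\exp\{-\tau(J(\bar\eta_i,\bar r_i)+\delta/n)\}$. Multiplying these bounds proves (\ref{eq:attempt}).

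Now apply Lemma \ref{lem:ladder} at time $\sigma$ with $R_k=R+k$. With $n_\tau=n_1+n+1+d\lceil2\log\tau\rceil$, we obtain
\[
P\Big(\max_{t<s\le t+n_\tau}|\eta_s|\ge2\log\tau\,\Big|\,\F_t\Big)\ge ce^{-\tau(V+3\delta)}\quad\text{on }E_t.
\]
Let $N_\tau=\lceil e^{\tau(V+4\delta)}\rceil$. By the ergodic theorem, with probability tending to one, $E_t$ occurs for at least $cN_\tau$ times $t\le N_\tau$. Using only the covariates, we can select at least $cN_\tau/n_\tau$ of these times that are $n_\tau$ or more apart. Successive conditioning at the selected times gives
\[
P(T>N_\tau+n_\tau)\le o(1)+\exp(-ce^{\tau\delta}/n_\tau)\to0.
\]
Since $\delta$ was arbitrary, the theorem follows.

\subsection{Proof of Theorem \ref{thm:clt}}
\label{app:clt}
We compare the likelihood with that of a stationary Gaussian model. The hypothesis implies $\tau_0\to\infty$. Take $R$ from Lemma \ref{lem:confine}, for some $v$ strictly between $\limsup(\log m)/\tau_0$ and $V$. Let $\chi_t$ be the indicator that $|\eta_i|\le R$ for $1\le i\le t$ and $|r_i|\le R$ for $i<t$. It is $\F_{t-1}$-measurable and nonincreasing in $t$. For any fixed $N$, with probability tending to one, $\chi_t=1$ for all $t\le(N+1)m+1$.

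\textbf{Rescaling.} Use the parameter $\bm\lambda=(\bm h,\bm\xi,s)$, where $\bm h=\sqrt{\tau_0}(\bm\beta-\bm\beta_0)$ and $s=\tau/\tau_0$. Its true value is $\bm\lambda_0=(\bm0,\bm\xi_0,1)$, and $\nabla_{\bm\lambda}=D(\tau_0)\nabla_{\bm\vartheta}$. Put
\begin{equation}
\label{eq:filters}
\varepsilon_t=\sqrt{\tau_0}\,r_t,\qquad U_t=\frac{\Theta_0(B)}{\Phi_0(B)}\varepsilon_t,\qquad e_t(\bm\lambda)=\frac{\Phi(B)}{\Theta(B)}(U_t-\bm W_t^\top\bm h),
\end{equation}
where terms with nonpositive index are zero. Then $Y_t=\nu_t+U_t/\sqrt{\tau_0}$, and the predictor at $\bm\lambda$ is $\eta_t(\bm\lambda)=Y_t-e_t(\bm\lambda)/\sqrt{\tau_0}$.

Let $\omega(x)=\log\Gamma(x)-(x-\frac12)\log x+x-\frac12\log(2\pi)$. By Binet's formula, $\omega$ is positive and decreasing, and $|x^j\omega^{(j)}(x)|\le C_j/x$ for $j\ge0$. Up to a term free of $\bm\lambda$, the log-density $\ell_t$ equals
\begin{equation}
\label{eq:loglik}
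\begin{aligned}
\tilde\ell_t(\bm\lambda)={}&\tfrac12\log s-se_t(\bm\lambda)^2\int_0^1(1-u)\,b''\big((1-u)\eta_t(\bm\lambda)+uY_t\big)du+\tfrac12\log\frac{b''(\eta_t(\bm\lambda))}{v_t}\\
&+\omega(s\tau_0)-\omega\big(s\tau_0\mu_t(\bm\lambda)\big)-\omega\big(s\tau_0(1-\mu_t(\bm\lambda))\big).
\end{aligned}
\end{equation}

\textbf{Gaussian approximation.} For $t\ge1$, let $Z_t$ be the standard normal quantile of the conditional probability integral transform of $r_t$. Then $Z_t$ is standard normal and independent of $\F_{t-1}$. Add independent standard normal variables $Z_t$, $t\le0$, to $\F_0$. Define $U_t^0$ and $e_t^0(\bm\lambda)$ as in (\ref{eq:filters}), using $\varepsilon_t^0$ and the infinite past, and put
\[
\ell_t^0(\bm\lambda)=\tfrac12\log s-\tfrac12sv_te_t^0(\bm\lambda)^2.
\]
This sequence is stationary and ergodic, and its law does not depend on $m$.

Given $\eta_t=\eta$, the density of $\varepsilon_t$ at $x$ is proportional to $\exp\{-\tau_0J(\eta,x/\sqrt{\tau_0})\}$. Uniformly in $|\eta|\le R$, this function converges to $\exp\{-b''(\eta)x^2/2\}$ and is bounded by $Ce^{-c|x|}$, by (\ref{eq:Jprop}). The quantile functions therefore converge in every $L^k$, uniformly in $|\eta|\le R$. That is,
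\[
\sup_t\big\|\chi_t\big(\varepsilon_t-Z_t/\sqrt{b''(\eta_t)}\big)\big\|_{L^k}\to0.
\]
By (\ref{eq:ma}) and Minkowski's inequality, $\|\chi_t(\eta_t-\nu_t)\|_{L^k}\le C\tau_0^{-1/2}$. Hence $\sup_t\|\chi_t(\varepsilon_t-\varepsilon_t^0)\|_{L^k}\to0$ for every $k$.

Fix a compact set $\mathcal K\subset\mathbb R^l\times\Xi_2\times(0,\infty)$. Let $|f|_{\mathcal K}$ denote the supremum over $\mathcal K$ of the absolute values of $f$ and its partial derivatives of order at most two. The filter coefficients in (\ref{eq:filters}) and their derivatives decay geometrically, uniformly on $\Xi_2$. So $\chi_t|U_t-U_t^0|$ and $\chi_t|e_t-e_t^0|_{\mathcal K}$ have $L^k$ norms at most $o(1)+C\varrho^t$, uniformly in $t$.

When $\chi_t=1$, $|\eta_t(\cdot)|_{\mathcal K}$ is bounded, and the second line of (\ref{eq:loglik}) is $O(1/\tau_0)$ in this norm. All derivatives of $b''$ and $\log b''$ of positive order are bounded. It follows that
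\[
\chi_t\big|\tilde\ell_t-\tfrac12\log s+\tfrac12sv_te_t^2\big|_{\mathcal K}\le C\tau_0^{-1/2}\chi_t(1+|U_t|+|e_t|_{\mathcal K})^4.
\]
With H\"older's inequality, these bounds give
\begin{equation}
\label{eq:approx}
\big\|\chi_t|\tilde\ell_t-\ell_t^0|_{\mathcal K}\big\|_{L^2}\le o(1)+C\varrho^t\quad\text{uniformly in }t.
\end{equation}
The ergodic theorem for random continuous functions on $\mathcal K$ now yields
\begin{equation}
\label{eq:ulln}
\max_{n\le(N+1)m}\ \sup_{\mathcal K}\Big\|\frac1m\sum_{t=1}^n(\nabla^j\tilde\ell_t-\E\nabla^j\ell_1^0)\Big\|\overset P\to0,\qquad j=0,2.
\end{equation}

Direct differentiation gives $\nabla\ell_t^0(\bm\lambda_0)=(\sqrt{v_t}Z_t\bm Q_t,(1-Z_t^2)/2)$. This is a stationary ergodic martingale difference sequence with covariance matrix $\bm\Sigma=-\E\nabla^2\ell_1^0(\bm\lambda_0)$. The partial sums of such a sequence, divided by $\sqrt m$, converge weakly to a Wiener process \cite{hall}. The variables $\chi_t\nabla(\tilde\ell_t-\ell_t^0)(\bm\lambda_0)$ are also martingale differences. By (\ref{eq:approx}) and Doob's inequality, their partial sums up to $(N+1)m$ are uniformly $o_p(\sqrt m)$. Thus, in $D[0,N+1]$,
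\begin{equation}
\label{eq:fclt}
\frac1{\sqrt m}\sum_{t\le mx}\nabla\tilde\ell_t(\bm\lambda_0)\overset{\mathcal D}\to\mathcal B(x),
\end{equation}
where $\mathcal B$ is a Wiener process with covariance matrix $\bm\Sigma$.

\textbf{Identification.} Since $e_t^0(\bm\lambda)-\varepsilon_t^0$ is $\F_{t-1}$-measurable,
\[
\E\ell_1^0(\bm\lambda)=\tfrac12\log s-\tfrac s2\big\{1+\E v_1(e_1^0(\bm\lambda)-\varepsilon_1^0)^2\big\}.
\]
This is maximal exactly when $s=1$ and $e_t^0(\bm\lambda)=\varepsilon_t^0$ a.s. Take the conditional variance and mean of $e_t^0(\bm\lambda)-\varepsilon_t^0$ given the covariates. The variance vanishes only if $\Phi\Theta_0=\Theta\Phi_0$, which forces $\bm\xi=\bm\xi_0$. After inverting the filter, the mean vanishes only if $\bm W_t^\top\bm h=0$ a.s., which forces $\bm h=\bm0$.

Similarly, suppose that a linear combination of the entries of $\bm Q_t$ vanishes a.s. Its covariate coefficients are then zero, and $z\{P_1(z)/\Phi_0(z)+P_2(z)/\Theta_0(z)\}\equiv0$, where $P_1,P_2$ carry the remaining coefficients and have degrees below $p,q$. Coprimality gives $P_1=P_2=0$. So $\bm\Sigma$ is positive definite.

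\textbf{Consistency and normality.} By the approximation above, the sample second moment matrix of $(U_t,\bm W_t)$ converges in probability to the positive definite matrix $\diag(\E(U_1^0)^2,\E\bm W_1\bm W_1^\top)$. The coefficients of $\Theta/\Phi$ are absolutely summable, uniformly on $\Xi_2$. Hence, with probability tending to one, for all $\bm\lambda$,
\[
\frac1m\sum_{t\le m}e_t(\bm\lambda)^2\ge\frac cm\sum_{t\le m}(U_t-\bm W_t^\top\bm h)^2\ge c(1+\|\bm h\|^2).
\]
When $\chi_{m+1}=1$, both $Y_t$ and $\eta_t(\bm\lambda)$ are bounded for $t\le m$, uniformly over the whole parameter space. The second line of (\ref{eq:loglik}) is negative. Therefore
\[
\frac1m\sum_{t\le m}\tilde\ell_t(\bm\lambda)\le C+\tfrac12\log s-cs(1+\|\bm h\|^2).
\]
At $\bm\lambda_0$ the left side tends to $-1/2$, while the right side is below $-1$ outside a compact set. So, with probability tending to one, a maximizer $\hat{\bm\lambda}$ exists and every maximizer lies in a fixed compact set. By (\ref{eq:ulln}) and identification, $\hat{\bm\lambda}\to\bm\lambda_0$ in probability. Expanding the score equation and using (\ref{eq:ulln}) and (\ref{eq:fclt}), we get
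\begin{equation}
\label{eq:linear}
\sqrt m(\hat{\bm\lambda}-\bm\lambda_0)=\bm\Sigma^{-1}\frac1{\sqrt m}\sum_{t\le m}\nabla\tilde\ell_t(\bm\lambda_0)+o_p(1).
\end{equation}
The first limit in the theorem follows from (\ref{eq:fclt}). The second follows from (\ref{eq:ulln}), because $D(\hat\tau)D(\tau_0)^{-1}$ tends to the identity in probability.

\subsection{Proof of Theorem \ref{thm:monitor}}
\label{app:monitor}
(a) We use the expansion of \cite{kirch} with the estimates of Section \ref{app:clt}. Write $G_t=\nabla\tilde\ell_t(\bm\lambda_0)$. We have $S_{m,k}=D(\hat\tau)D(\tau_0)^{-1}\sum_{t=m+1}^{m+k}\nabla\tilde\ell_t(\hat{\bm\lambda})$. By Taylor's formula and (\ref{eq:ulln})--(\ref{eq:linear}), uniformly in $k\le Nm$,
\[
S_{m,k}=\sum_{t=m+1}^{m+k}G_t-\frac km\sum_{t=1}^mG_t+o_p(\sqrt m).
\]
For each $\delta>0$, (\ref{eq:fclt}) then gives the stated convergence over $\delta m\le k\le Nm$, with $\mathcal B_1(x)=\mathcal B(1+x)-\mathcal B(1)$ and $\mathcal B_2(1)=\mathcal B(1)$.

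For $k\le\delta m$, use $m^{-1/2}\rho(k/m)\le m^{\gamma-1/2}k^{-\gamma}$. The H\'ajek--R\'enyi inequality for martingales gives
\[
P\Big(\max_{k\le\delta m}m^{\gamma-1/2}k^{-\gamma}\Big\|\sum_{t=m+1}^{m+k}\chi_tG_t\Big\|>\epsilon\Big)\le\frac{Cm^{2\gamma-1}}{\epsilon^2}\sum_{k\le\delta m}k^{-2\gamma}\le\frac{C\delta^{1-2\gamma}}{\epsilon^2}.
\]
Let $\mathcal K$ be a small closed ball around $\bm\lambda_0$. With probability tending to one, replacing $\bm\lambda_0$ by $\hat{\bm\lambda}$ changes this weighted maximum by at most
\[
C\|\hat{\bm\lambda}-\bm\lambda_0\|\,m^{\gamma-1/2}\sum_{k\le\delta m}k^{-\gamma}\chi_{m+k}|\tilde\ell_{m+k}|_{\mathcal K}=O_p(\delta^{1-\gamma}).
\]
The limiting supremum over $0<x\le\delta$ also tends to zero as $\delta\downarrow0$, since $\gamma<1/2$. Letting $\delta\downarrow0$ proves (a).

(b) In both cases $\tau_0=O(\log m)$. With probability tending to one,
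\begin{equation}
\label{eq:large}
|\eta_t|\ge m/(2d)\quad\text{for some }t\in\{m+1,\dots,m+d\}.
\end{equation}
For fixed $\tau_0$ this follows from Theorem \ref{thm:collapse}. In the other case it follows from the two statements of Theorem \ref{thm:life}, the first of which gives $P(T\le m/2)\to1$.

Fix $t\in\{m+1,\dots,m+d\}$. Consider the component of $\nabla\ell_{t+1}(\hat{\bm\vartheta})$ for $\varphi_1$, or for $\theta_1$ if $p=0$. It is unchanged by $D(\hat\tau)$. With $\hat\mu=\mu_{t+1}(\hat{\bm\vartheta})$, it equals $\hat w(Y_{t+1}-\hat\mu^*)\zeta_t$, where
\[
\hat w=\hat\tau\hat\mu(1-\hat\mu),\qquad\hat\mu^*=\psi(\hat\tau\hat\mu)-\psi(\hat\tau(1-\hat\mu)),
\]
and $\zeta_t$ is the corresponding derivative of $\eta_{t+1}$. Differentiating (\ref{eq:arma}) shows that $\zeta_t-Y_t$ is $\F_{t-1}$-measurable. By Lemma \ref{lem:shift},
\begin{equation}
\label{eq:deriv}
P\big(|\eta_t|\ge m/(2d),\ |\zeta_t|\le m^2\big)\le2\tau_0m^2e^{-m/(2d)}\to0.
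\end{equation}

It remains to show that the other factor is not too small. First, $\hat w(1+|\hat\mu^*|)\ge c_*$ for a constant $c_*>0$ depending only on $\tau_*$. To see this, let $\hat\mu\le1/2$ by symmetry and put $x=\hat\tau\hat\mu$. Then $\hat w\ge x/2$ and $|\hat\mu^*|\ge\psi(\tau_*/2)-\psi(x)$, while $-x\psi(x)\to1$ as $x\downarrow0$.

Second, the conditional density $f$ of $Y_{t+1}$ is unimodal with mode $\eta_{t+1}$, so $|y-\eta_{t+1}|f(y)\le1$. Lemma \ref{lem:shift} gives $f\le\tau_0e^{-|\eta_{t+1}|}$. Together these imply $(1+|y|)f(y)\le1+\tau_0$. Since $\hat w$ and $\hat\mu^*$ are $\F_t$-measurable, for $m\ge2/c_*$,
\begin{equation}
\label{eq:resid}
P\big(\hat w|Y_{t+1}-\hat\mu^*|\le1/m\big)\le P\Big(|Y_{t+1}-\hat\mu^*|\le\frac{1+|\hat\mu^*|}{c_*m}\Big)\le\frac{4(1+\tau_0)}{c_*m}\to0.
\end{equation}
By (\ref{eq:large})--(\ref{eq:resid}), with probability tending to one, $\|S_{m,k+1}-S_{m,k}\|\ge m$ for some $1\le k\le d$. Then $\max_{k\le d+1}\|S_{m,k}\|\ge m/2$. Since $\rho\ge1/2$ on $(0,1]$ and $\bm A$ is positive definite, $\max_{k\le d+1}\Delta_{m,k}\ge cm$, which proves (b).

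\end{document}
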